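\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Cc{\mathcal{C}}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CE}{CE}

\title{How to reward an options market maker\\ when the Greeks move?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldacci, Jusselin and Rosenbaum found the optimal make take fees contract between an exchange and a market maker quoting $n$ options with constant deltas. We remove this restriction. Keeping exponential utilities and intensities, we determine the unique optimal contract when option prices are Brownian martingales with arbitrary bounded volatilities and risk limits keep the exposure bounded. Next, for a symmetric order flow, small risk aversion and suitable position limits, we prove that a contract built from one $n\times n$ Riccati equation is optimal up to an explicit error. Finally we consider calls with a common maturity in the Bachelier model, in a limit of frequent orders and small risk aversions. Up to a polylogarithmic remainder, the cost of inventory is then a sum of $n$ explicit terms of orders $\mu,\mu^{1/2},\mu^{1/4},\dots$, one for each Greek, where $\mu$ measures the speed at which the delta is unwound.
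\end{abstract}

\section{Introduction}

An exchange which lists options needs somebody to quote them, and it usually pays for this service through make take fees. The right payment for a trade depends on what the trade does to the risk of the market maker. For options this risk changes even when no trade occurs, since a portfolio with zero delta does not keep a zero delta once the underlying has moved.

El Euch, Mastrolia, Rosenbaum and Touzi \cite{EMRT} formulated the choice of make take fees as a principal-agent problem in the model of \cite{AS}. Several market makers are considered in \cite{BPR}, competing exchanges in \cite{ABR}, and per-trade rebates under binding quote limits in \cite{LZ}. These works deal with a single asset. The case of options is due to Baldacci, Jusselin and Rosenbaum \cite{BJR}. Their main theorem expresses the optimal contract through a linear equation in time and aggregated delta, by the change of variable of \cite{GLF}. It requires a single risk factor, the same sensitivity of the order flow to the spread for all options and, above all, constant deltas.

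Freezing the Greeks has remained the usual way to make such problems tractable. It is used for the vegas in \cite{BBG}. The recent study of option rebates by Cohen, Drake, Guo and Reisinger \cite{CDGR} has local stochastic volatility, but it also fixes deltas and vegas at their initial values, and it treats the quotes as contractible. Moving Greeks are allowed by Baldacci, Derchu and Manziuk \cite{BDM}, for a market maker with a quadratic penalty and no contract. Following \cite{BEGV}, they truncate a Taylor expansion of the Hamiltonian and arrive at a Riccati equation. They assess this approximation numerically and give no error bound. We know of no solution to the problem of \cite{BJR} with moving Greeks.

Our first result, Theorem \ref{th:main}, is such a solution. The volatilities of the options may be any bounded predictable functionals of a multidimensional Brownian motion, provided that risk limits keep the exposure of the portfolio bounded. Order intensities are exponential in the spread, with random levels and a sensitivity which may depend on the option and on the side. The optimal contract is unique among all contracts to which the market maker has a best response, with no moment condition. The main theorem of \cite{BJR} is a special case.

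This contract depends on the whole vector of inventories, so that it is hard to compute when $n$ is large. Our second result, Theorem \ref{th:riccati}, restores tractability. For a symmetric order flow, small risk aversion and position limits in a suitable range, it bounds the loss of a contract computed from a matrix Riccati equation in which the inventory does not appear. The equation is of the type proposed in \cite{BEGV,BDM}. What we add is a non-asymptotic comparison with the true optimum, which requires no smoothness, Markov property or non-degeneracy of the volatilities.

Our third result, Theorem \ref{th:cascade}, solves this equation asymptotically for calls with a common maturity in the Bachelier model, which is the model of \cite{BJR} before the deltas are frozen. Although there is only one risk factor, $n$ quantities have to be managed. The delta is unwound at a large speed of order $\mu$, the gamma at a speed of order $\mu^{1/2}$, the next Greek at a speed of order $\mu^{1/4}$, and so on. In the limit of Corollary \ref{cor}, each of them contributes an explicit term to the value of the exchange.

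Section \ref{sec:exact} presents the model and the optimal contract. Section \ref{sec:approx} deals with the Riccati contract and the Bachelier model. All proofs are in the Appendix.

\section{Incentive policy with stochastic Greeks}\label{sec:exact}

We describe the market, then the behavior of the market maker under a given contract, and finally the best contract for the exchange.

\subsection{The market}

Fix a horizon $T$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $\mathbb G=(\mathcal G_t)$. The vector $C$ of the efficient prices of the $n$ listed options satisfies
\[
\dd C_t=\Sigma_t\,\dd W_t ,
\]
where $\Sigma$ is a $\mathbb G$-predictable $n\times d$ matrix whose operator norm is at most a constant $\varsigma>0$.

We label a trade by its effect $e\in\{\pm e_1,\dots,\pm e_n\}$ on the inventory, $(e_j)$ being the canonical basis of $\R^n$. Thus $e_j$ is a trade at the bid on option $j$, and $-e_j$ a trade at the ask. The process $N^e$ counts the trades of type $e$, and the inventory is $Q=\sum_e eN^e$. The filtration generated by $W$ and the $N^e$ is $\mathbb F=(\mathcal F_t)$.

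The market maker chooses the distances $\delta=(\delta^e)$ between his quotes and the efficient prices, in the set $\mathcal A$ of $\mathbb F$-predictable processes with $|\delta^e|\le\delta_\infty$. As in \cite{BJR,EMRT}, the bound $\delta_\infty$ is technical, and all our theorems are stated for $\delta_\infty$ large enough given the other parameters. Under the probability $\P^\delta$ of Appendix \ref{app:basis}, the intensity of $N^e$ is
\[
\lambda^e_t(\delta)=A^e_t(Q_{t-})\,\ee^{-\kappa_e\delta^e_t},\qquad \kappa_e>0 .
\]
Taker fees and risk limits are included in $A^e$. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
There is a set $\Dc\subset\Z^n$ containing $0$ such that $|\Sigma_t^\top q|$ is bounded uniformly in $q\in\Dc$. The processes $A^e(q)$ are nonnegative, $\mathbb G$-predictable and uniformly bounded, and they vanish unless both $q$ and $q+e$ belong to $\Dc$.
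\end{assumption}

The first condition holds for every finite $\Dc$. For a function $f$ on $\Dc$ we write $D_ef(q)=f(q+e)-f(q)$ if $q+e\in\Dc$, and $D_ef(q)=0$ otherwise.

\subsection{Market maker's problem and contract representation}

A contract is a real $\mathcal F_T$-measurable random variable $\xi$. The market maker has risk aversion $\gamma>0$ and solves
\[
V_{\rm MM}(\xi)=\sup_{\delta\in\mathcal A}\E^\delta\big[-\ee^{-\gamma(\xi+PL^\delta_T)}\big],\qquad
PL^\delta_T=\sum_e\int_0^T\delta^e_t\,\dd N^e_t+\int_0^TQ_t\cdot\dd C_t .
\]
His reservation utility is $-\ee^{-\gamma Y_0}$, for a given $Y_0\in\R$. We call $(\xi,\delta)$ \emph{admissible} if $V_{\rm MM}(\xi)\ge-\ee^{-\gamma Y_0}$ and $\delta$ attains the supremum. This covers the contracts of \cite{BJR}, which are required to have exponential moments. Set
\[
u_\gamma(y)=\frac{1-\ee^{-\gamma y}}{\gamma},\qquad
\bar y_e=\frac1\gamma\log\Big(1+\frac\gamma{\kappa_e}\Big),\qquad\text{so that }u_\gamma(\bar y_e)=\frac1{\kappa_e+\gamma}.
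\]

The first lemma is a version of the representation of \cite{San,EMRT}. We obtain it from a first-order condition, in the spirit of \cite{SS}, which avoids moment assumptions.

\begin{lemma}\label{lem:rep}
Let $(\xi,\delta)$ be admissible, with $V_{\rm MM}(\xi)=-\ee^{-\gamma Y}$. There are predictable processes $\beta$ and $y^e$ such that the martingale $M_t=\E^\delta[\ee^{-\gamma(\xi+PL_T^\delta-Y)}|\mathcal F_t]$ satisfies
\begin{equation}\label{eq:rep}
-\frac1\gamma\,\dd\log M_t=\beta_t\cdot\dd W_t+\frac\gamma2|\beta_t|^2\dd t+\sum_e\big(y^e_t\,\dd N^e_t-\lambda^e_t(\delta)u_\gamma(y^e_t)\,\dd t\big),
\end{equation}
and $y^e_t=\bar y_e$ whenever $|\delta^e_t|<\delta_\infty$.
\end{lemma}

Conversely, let $Z=(Z^W,(Z^e))$ be predictable, with $\int_0^T|Z^W_t|^2\dd t<\infty$ and $\delta^Z:=(\bar y_e-Z^e)_e\in\mathcal A$. Put $\beta^Z_t=Z^W_t+\Sigma_t^\top Q_{t-}$ and
\begin{equation}\label{eq:contract}
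\xi^Z=Y_0+\sum_e\int_0^TZ^e_t\,\dd N^e_t+\int_0^TZ^W_t\cdot\dd W_t+\int_0^T\Big(\frac\gamma2|\beta^Z_t|^2-\sum_e\frac{\lambda^e_t(\delta^Z)}{\kappa_e+\gamma}\Big)\dd t .
\end{equation}
This contract consists of a rebate $Z^e$ per trade, a transfer of market risk and a running coupon. We denote stochastic exponentials by $\Ec$.

\begin{lemma}\label{lem:impl}
Suppose that $\Ec(-\gamma\int\beta^Z\cdot\dd W)$ is a $\P^\delta$-martingale for every bounded predictable $\delta$. Then $V_{\rm MM}(\xi^Z)=-\ee^{-\gamma Y_0}$, and $\delta^Z$ is a best response to $\xi^Z$. Its component $e$ is uniquely determined almost everywhere on $\{A^e_t(Q_{t-})>0\}$.
\end{lemma}

\subsection{Solving the exchange's problem}

The exchange has risk aversion $\eta>0$. It attributes the value $c_e\in\R$ to a trade of type $e$, and penalizes the spread paid by its clients with a weight $\omega\in[0,1)$. Its value $V^E$ is the supremum over admissible pairs of the certainty equivalent
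\[
\CE(\xi,\delta)=-\frac1\eta\log\E^\delta\Big[\exp\Big(-\eta\Big(\sum_e\int_0^T(c_e-\omega\delta^e_t)\,\dd N^e_t-\xi\Big)\Big)\Big].
\]
To state the solution we introduce
\begin{gather*}
\rho=\frac{\gamma\eta}{\gamma+\eta},\qquad k_e=\frac{\kappa_e}{1-\omega},\qquad
\bar x_e=\frac1\eta\log\frac{1+\eta/k_e}{1+\eta/(\kappa_e+\gamma)},\\
B^e_t(q)=A^e_t(q)\,\ee^{k_e(c_e-\bar y_e)-(k_e+\eta)\bar x_e},\qquad
\mathsf z_e(p)=\frac{p+c_e-\bar x_e-\omega\bar y_e}{1-\omega},
\end{gather*}
and, for a function $f$ on $\Dc$,
\[
F_t(q,f)=\sum_e\frac{B^e_t(q)}{k_e}\,\ee^{k_eD_ef(q)} .
\]
The linear equation of \cite{BJR} is replaced by the backward system
\begin{equation}\label{eq:bsde}
\theta_t(q)=\int_t^T\Big(F_s(q,\theta_s)-\frac\rho2\big|\Sigma_s^\top q+\zeta_s(q)\big|^2\Big)\dd s-\int_t^T\zeta_s(q)\cdot\dd W_s,\qquad q\in\Dc,
\end{equation}
in the filtration $\mathbb G$. It is diagonally quadratic in the sense of \cite{HT}. Since it may be infinite and its coupling is exponential, we solve it directly.

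\begin{theorem}\label{th:main}
Under Assumption \ref{as:1}, the system \eqref{eq:bsde} has a unique solution $(\theta,\zeta)$ with $\theta$ uniformly bounded. We have $V^E=\theta_0(0)-Y_0$, and the almost surely unique optimal contract is $\xi^{Z^\star}$, where
\begin{equation}\label{eq:opt}
Z^{\star e}_t=\mathsf z_e\big(D_e\theta_t(Q_{t-})\big),\qquad
Z^{\star W}_t=-\frac\gamma{\gamma+\eta}\Sigma_t^\top Q_{t-}+\frac\eta{\gamma+\eta}\zeta_t(Q_{t-}).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Let us compare this statement with that of \cite{BJR}.

\begin{itemize}
\item Their model has $d=1$ and $\Sigma=\sigma\Delta_0$, for a constant vector of deltas $\Delta_0\in[0,1]^n$. All the $k_e$ equal some $k$, and $A^{\pm e_j}(q)$ is a constant times $\mathbf 1_{\{\pm\Delta_0\cdot q<\bar q\}}$. Their spread thresholds are absorbed in $c_e$. Assumption \ref{as:1} holds with $\Dc=\{|\Delta_0\cdot q|<\bar q+1\}$. Then $\zeta=0$, and $\tilde U=\ee^{k\theta}$ solves
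\[
\partial_t\tilde U(t,q)-\frac{k\rho\sigma^2}2(\Delta_0\cdot q)^2\,\tilde U(t,q)+\sum_eB^e(q)\,\tilde U(t,q+e)=0,\qquad \tilde U(T,\cdot)=1 .
\]
This is their equation, and \eqref{eq:opt} gives their incentives.\footnote{Our $B^e$ is their $\hat C^{k,\tau}$ once two misprints are corrected. In their notation, a factor $A$ is missing, and the exponent of $x_2/x_1^{k,\tau}$ should be $b/(a-b)$.}
\item The term in $\zeta$ has no counterpart there. When the Greeks move, the value of future market making is itself exposed to $W$. The contract passes the fraction $\eta/(\gamma+\eta)$ of this exposure to the market maker.
\end{itemize}

\section{A tractable contract for liquid markets}\label{sec:approx}

The system \eqref{eq:bsde} has one equation for each authorized portfolio. We now replace it by a single matrix equation and bound the resulting loss.

\subsection{How to avoid the curse of dimensionality?}

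We keep a general $\Sigma$, but return to a symmetric order flow with a common sensitivity, as in \cite{BJR}. Indices $\pm j$ stand for $\pm e_j$.

\begin{assumption}\label{as:2}
We have $\kappa_e=\kappa$ and $c_{\pm j}=c_j$. For $q\in\Dc$, $A^{\pm j}_t(q)=A_j\mathbf 1_{\{q\pm e_j\in\Dc\}}$ with constants $A_j>0$, so that $B^{\pm j}_t(q)=B_j\mathbf 1_{\{q\pm e_j\in\Dc\}}$ with constants $B_j>0$. For some $L>0$,
\[
\Dc=\{q\in\Z^n:\ |q_j|<\bar q_j\text{ for all }j\},\qquad \bar q_j=\big\lceil L\sqrt{2B_j}\,\big\rceil .
\]
\end{assumption}

We drop the index of $k_e$, $\bar x_e$ and $\bar y_e$, and we set
\[
\Lambda=2\sum_jB_j,\qquad b_j=\frac{2B_j}\Lambda,\qquad s_j=\frac1{\sqrt{2B_j}},\qquad \mu=\sqrt{k\rho\Lambda}.
\]
Here $\Lambda$ measures the total trading rate. The share $b_j$ is proportional to $A_j\ee^{kc_j}$ and does not depend on the risk aversions. The normalized inventory $X=(s_jQ^j)_j$ has components in $(-L,L)$. With $\bar\Sigma=\mathrm{diag}(\sqrt{b_1},\dots,\sqrt{b_n})\,\Sigma$, consider the Riccati equation
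\begin{equation}\label{eq:ric}
\dd P_t=\big(P_t^2-\mu^2\bar\Sigma_t\bar\Sigma_t^\top\big)\dd t+\dd M^P_t,\qquad P_T=0,
\end{equation}
where $M^P$ is a square integrable $\mathbb G$-martingale. By \cite{Bis,Tang}, it has a unique bounded solution with values in the symmetric nonnegative $n\times n$ matrices. Moreover $x^\top P_tx$ is the essential infimum of $\E[\int_t^T(|\dot x_s|^2+\mu^2|\bar\Sigma_s^\top x_s|^2)\dd s\,|\,\mathcal G_t]$ over adapted absolutely continuous paths with $x_t=x$. The choice $\dot x=-\varsigma\mu x$ gives $0\le P\le\varsigma\mu\,\mathrm{Id}$. We define
\[
J=\frac12\,\E\int_0^T\Tr P_t\,\dd t .
\]

Our contract uses $P$ until $\tau=\inf\{t:|X_t|\ge L/2\}\wedge T$. Afterwards it keeps the inventory away from the limits by means of the function
\[
\bar v(q)=\sum_j\Big(\varsigma\mu s_j^2q_j^2-\log\cos\frac{\pi q_j}{2\bar q_j}\Big).
\]
Precisely, the \emph{Riccati contract} is $(\xi^P,\delta^P)=(\xi^Z,\delta^Z)$ with $Z^W_t=-\frac\gamma{\gamma+\eta}\Sigma_t^\top Q_{t-}$ and $Z^e=\mathsf z_e(\phi^e/k)$, where
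\begin{equation}\label{eq:phi}
\phi^{\pm j}_t=\begin{cases}\log\big(1\mp s_j(P_tX_{t-})_j\big)&\text{if }t\le\tau,\\[2pt]-D_{\pm j}\bar v(Q_{t-})&\text{if }t>\tau.\end{cases}
\end{equation}

\begin{theorem}\label{th:riccati}
Let Assumption \ref{as:2} hold. There are $\varepsilon_0,K>0$, depending only on $n,d,T,k,b$ and $\varsigma$, with the following property. If
\begin{equation}\label{eq:regime}
\mu\ge1,\qquad L\ge\log\Lambda\ge1,\qquad \eta\mu L^2\le\varepsilon_0,
\end{equation}
then the Riccati contract is well defined and admissible, and
\[
\frac{\Lambda T-J}k-K\eta\mu^2L^4\ \le\ \CE(\xi^P,\delta^P)+Y_0\ \le\ V^E+Y_0\ \le\ \frac{\Lambda T-J}k+K\eta\mu^2L^4 .
\]
\end{theorem}

This is proved in Appendix \ref{app:riccati}. The term $\Lambda T/k$ is the gain from trading in the absence of price risk and position limits, and $J/k$ is the cost of inventory. The main difficulty is that an arbitrary contract may exploit the correlation between the profit on the inventory and the future Greeks. A direct estimate of this effect is of order $\sqrt\eta$ for fixed $\mu$ and $L$. We reach the order $\eta$ by coupling the optimal inventory with a process whose law is symmetric.

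\subsection{Solving the Riccati equation}

We now let $\mu$ grow while $\bar\Sigma$ stays fixed. By the \emph{Bachelier market} we mean the case where $d=1$, the underlying is $S=S_0+\sigma W$, and the options are calls with strikes $\mathcal K_1<\dots<\mathcal K_n$ and common maturity $\mathcal T>T$. Then $\bar\Sigma_t=\Delta(t,W_t)$, where
\[
\Delta_i(t,w)=\sigma\sqrt{b_i}\;\mathcal N\Big(\frac{S_0+\sigma w-\mathcal K_i}{\sigma\sqrt{\mathcal T-t}}\Big)
\]
and $\mathcal N$ is the standard Gaussian distribution function.

We shall see that $\Delta,\partial_w\Delta,\dots,\partial_w^{n-1}\Delta$ are linearly independent at every point. Let $f_1,\dots,f_n$ be their Gram--Schmidt orthonormalization, and $r_j=f_j\cdot\partial_w^{j-1}\Delta>0$. Define
\[
p_1=r_1,\qquad p_{j+1}=\frac{r_{j+1}}{r_j}\sqrt{p_j},\qquad J_j=\frac12\,\E\int_0^Tp_j(t,W_t)\,\dd t .
\]
None of these quantities depends on $\mu$.

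\begin{theorem}\label{th:cascade}
(i) For any bounded $\mathbb G$-predictable $\Sigma$, we have $J/\mu\to\frac12\E\int_0^T\Tr\big[(\bar\Sigma_t\bar\Sigma_t^\top)^{1/2}\big]\dd t$ as $\mu\to\infty$.

(ii) In the Bachelier market, $0<J_j<\infty$ for all $j$, and as $\mu\to\infty$,
\[
\E\int_0^T\Big|P_t-\sum_{j=1}^n\mu^{2^{1-j}}\big(p_jf_jf_j^\top\big)(t,W_t)\Big|\,\dd t=O(\log\mu).
\]
In particular $J=J_1\mu+J_2\mu^{1/2}+\dots+J_n\mu^{2^{1-n}}+O(\log\mu)$.
\end{theorem}

The proof is in Appendix \ref{app:cascade}. The matrix square root in (i) is familiar from \cite{BEGV} and from the theory of small price impact \cite{MMS}. In the Bachelier market it has rank one and only sees the delta. Part (ii) describes the other $n-1$ directions. Combining it with Theorem \ref{th:riccati}, we get an expansion of the value of the original problem.

\begin{corollary}\label{cor}
Consider the Bachelier market under Assumption \ref{as:2}. Let $\Lambda\to\infty$ with $k$ and $b$ fixed, $L=\log\Lambda$, $\gamma=\gamma_0\Lambda^{-a}$ and $\eta=\eta_0\Lambda^{-a}$, where $\gamma_0,\eta_0>0$ and $1/2\le a<1$. Then $\mu$ is a constant multiple of $\Lambda^{(1-a)/2}$, and
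\[
k(V^E+Y_0)=\Lambda T-\sum_{j=1}^nJ_j\,\mu^{2^{1-j}}+O(\log^4\Lambda).
\]
Moreover $V^E-\CE(\xi^P,\delta^P)=O(\Lambda^{1-2a}\log^4\Lambda)$.
\end{corollary}

Indeed $\eta\mu L^2=O(\Lambda^{(1-3a)/2}\log^2\Lambda)$, so that \eqref{eq:regime} holds for large $\Lambda$. These results can be read as follows.

\begin{itemize}
\item Multiplying all cash flows by a constant amounts to multiplying both risk aversions by it. The case $a=1/2$ is therefore the usual diffusive scaling, with fixed preferences and orders of size $\Lambda^{-1/2}$, the value being counted per unit of order size. Each of the $n$ terms of the sum dominates the remainder.
\item Up to a constant, $\partial_w^{j-1}\Delta\cdot X$ is the $j$-th derivative of the value of the portfolio with respect to $S$. So $f_j\cdot X$ is the $j$-th Greek, net of the lower ones. Under the Riccati contract the drift of $X$ before $\tau$ is $-\ee^{\eta\bar x}PX$. The eigenvalue $\mu^{2^{1-j}}p_j$ in (ii) thus plays the role of a speed of unwinding for this Greek.
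\item The square roots have a simple origin. Gamma makes the delta diffuse, so its holding cost is proportional to the speed at which the delta is unwound. In a linear-quadratic problem, the optimal speed is the square root of the holding cost. The same relation links each Greek to the next one.
\end{itemize}

\subsection{Conclusion}

The contracting problem of \cite{BJR} can be solved without freezing the Greeks. In the regime \eqref{eq:regime}, and for a symmetric order flow, one Riccati equation yields a contract whose loss is explicitly bounded. We have not tracked how the constants depend on $n$. We also leave open the full expansion for several maturities, and the limit $\Lambda\to\infty$ when both the risk aversions and the order size are fixed.

\appendix
\section{Appendix}

\subsection{Stochastic basis}\label{app:basis}

We work on the canonical space of $(W,(N^e))$. Under $\P$, $W$ is a Brownian motion and the $N^e$ are Poisson processes with unit rate, all independent. For any bounded predictable $\delta$, not necessarily in $\mathcal A$, we set
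\[
\frac{\dd\P^\delta}{\dd\P}=\Ec\Big(\sum_e\int(\lambda^e_t(\delta)-1)(\dd N^e_t-\dd t)\Big)_T .
\]
Since the intensities are bounded, this defines a probability. Under $\P^\delta$, $W$ is a Brownian motion, $N^e$ has intensity $\lambda^e(\delta)$ and $Q$ stays in $\Dc$. The $\P^\delta$ are equivalent to each other, and almost sure statements on contracts refer to them.

The martingale representation property is preserved by absolutely continuous changes of measure \cite[Theorem III.5.24]{JS}. Hence every $\P^\delta$-martingale is a constant plus stochastic integrals with respect to $W$ and the compensated $N^e$. By Assumption \ref{as:1}, $N^e_T$ and $\sup_t|\int_0^tQ\cdot\dd C|$ have exponential moments of all orders under each $\P^\delta$.

From now on we often omit time arguments. The \emph{drift} of a process is the density of its predictable finite variation part, and $\E_\tau$ denotes conditional expectation at a stopping time $\tau$.

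\subsection{Proof of Lemma \ref{lem:rep}}

The martingale $M$ and its left limits are positive. Writing $\lambda^e=\lambda^e(\delta)$, we can therefore represent it as
\[
\dd M=M_-\Big(-\gamma\beta\cdot\dd W+\sum_e(\ee^{-\gamma y^e}-1)(\dd N^e-\lambda^e\dd t)\Big),
\]
which is \eqref{eq:rep}. Fix $e$ and an integer $r\ge1$. Let $g$ be predictable, bounded by $1$, and zero outside $\{|\delta^e_t|\le\delta_\infty-1/r,\ N^e_{t-}<r\}$. For $|s|\le1/r$ the market maker may replace $\delta^e$ by $\delta^e+sg$. His utility becomes
\[
-\ee^{-\gamma Y}\,\E^\delta\Big[M_T\exp\Big(-s(\gamma+\kappa_e)\int_0^Tg\,\dd N^e-\int_0^T(\ee^{-s\kappa_eg}-1)\lambda^e\dd t\Big)\Big].
\]
The exponent and its derivative in $s$ are bounded, and the expression is maximal at $s=0$. Differentiating, and then replacing $M_T$ by its optional projection, we get
\[
0=\E^\delta\Big[M_T\int_0^Tg\big((\gamma+\kappa_e)\dd N^e-\kappa_e\lambda^e\dd t\big)\Big]
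=\E^\delta\int_0^TM_-\,g\,\lambda^e\big((\gamma+\kappa_e)\ee^{-\gamma y^e}-\kappa_e\big)\dd t .
\]
As $g$ and $r$ are arbitrary, $y^e=\bar y_e$ on $\{|\delta^e|<\delta_\infty\}$ outside a null set for $\lambda^e\dd t\,\dd\P^\delta$. Changing $y^e$ on this null set does not affect \eqref{eq:rep}.\qed

\subsection{Proof of Lemma \ref{lem:impl}}

Let $\delta\in\mathcal A$ and $y^e=Z^e+\delta^e$. By \eqref{eq:contract},
\begin{align*}
\ee^{-\gamma(\xi^Z+PL^\delta_T-Y_0)}={}&\Ec\Big(-\gamma\int\beta^Z\cdot\dd W\Big)_T\ \Ec\Big(\sum_e\int(\ee^{-\gamma y^e}-1)(\dd N^e-\lambda^e(\delta)\dd t)\Big)_T\\
&\times\exp\Big(\gamma\sum_e\int_0^T\lambda^e(\delta^Z)\big[u_\gamma(\bar y_e)-\ee^{-\kappa_e(y^e-\bar y_e)}u_\gamma(y^e)\big]\dd t\Big).
\end{align*}
The second factor is $\dd\P^{\delta'}/\dd\P^\delta$ for the bounded process $\delta'^e=\delta^e+\gamma y^e/\kappa_e$. So the product of the first two factors has expectation one under $\P^\delta$. The function $y\mapsto\ee^{-\kappa_ey}u_\gamma(y)$ has its unique maximum at $\bar y_e$. Hence the third factor is at least one, with equality if and only if, for each $e$, $\delta^e=\delta^{Z,e}$ almost everywhere on $\{A^e_t(Q_{t-})>0\}$.\qed

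\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

We begin with the backward system.

\begin{lemma}\label{lem:bsde}
The system \eqref{eq:bsde} has a unique solution with $\theta$ uniformly bounded. Let $\vartheta(t,q)$ be deterministic, bounded and $C^1$ in $t$. If
\[
\vartheta(T,\cdot)\le0\quad\text{and}\quad\partial_t\vartheta(t,q)+F_t(q,\vartheta(t,\cdot))-\tfrac\rho2|\Sigma_t^\top q|^2\ge0,
\]
then $\vartheta\le\theta$. The same holds with all three inequalities reversed.
\end{lemma}

\begin{proof}
First replace $D_ef$ by $D_ef\wedge r$ in the definition of $F$, for some $r\ge0$. Then $F$ is bounded, and it is Lipschitz and nondecreasing in the increments $D_ef$.

Let $\mathbb Q^q$ have density $\Ec(-\rho\int q\cdot\dd C)_T$ with respect to $\P$, and set $\CE^q_t[\chi]=-\rho^{-1}\log\E^{\mathbb Q^q}[\ee^{-\rho\chi}|\mathcal G_t]$. This operator is monotone and commutes with the addition of constants. By It\^o's formula and martingale representation, a bounded continuous adapted $\theta$ with $\theta_T=0$ solves \eqref{eq:bsde}, for a unique $\zeta$, if and only if
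\[
\exp\Big(-\rho\Big(\theta_t(q)+\int_0^t\big(F_s(q,\theta_s)-\tfrac\rho2|\Sigma_s^\top q|^2\big)\dd s\Big)\Big)
\]
is a $\mathbb Q^q$-martingale for each $q$. In that case, for stopping times $\tau\ge t$,
\begin{equation}\label{eq:dpp}
\theta_t(q)=\CE^q_t\Big[\theta_\tau(q)+\int_t^\tau\big(F_s(q,\theta_s)-\tfrac\rho2|\Sigma_s^\top q|^2\big)\dd s\Big].
\end{equation}
Conversely, \eqref{eq:dpp} with $\tau=T$ implies the martingale property. For $\tau=T$ and $\theta_T=0$, its right-hand side is a contraction for the norm $\sup_q\|\sup_t\ee^{\alpha t}|\theta_t(q)|\|_\infty$ when $\alpha$ is large. So the truncated system has a unique bounded solution.

We next prove the comparison for the truncated system. Let $m(t)=\sup_q\|\sup_{s\ge t}(\vartheta(s,q)-\theta_s(q))^+\|_\infty$. Fix $(t,q)$, and let $\tau\le T$ be the first time $s\ge t$ at which $\theta_s(q)\ge\vartheta(s,q)$. On $[t,\tau)$ we have $D_e\theta_s(q)\ge D_e\vartheta(s,q)-m(s)$. The integrand in \eqref{eq:dpp} is thus at least $-\partial_s\vartheta(s,q)-Km(s)$, for a constant $K$. This gives $\theta_t(q)\ge\vartheta(t,q)-K\int_t^Tm(s)\dd s$, and $m=0$ by Gronwall's lemma. The reverse comparison is symmetric.

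Let $K_0$ bound both $F_t(q,0)$ and $\frac\rho2|\Sigma_t^\top q|^2$. Comparison with $\pm K_0(T-t)$ gives $|\theta|\le K_0T$, whatever $r$. So the truncation is inactive for $r\ge2K_0T$, and \eqref{eq:bsde} has a bounded solution. Uniqueness and comparison for \eqref{eq:bsde} follow by taking $r$ large.
\end{proof}

The rest of the proof has four steps.

\medskip\noindent\textbf{Step 1: Maximization of the Hamiltonian.} For real numbers $\delta,y,p$, let $x=p+c_e+(1-\omega)\delta-y$ and
\[
g_e(\delta,y,p)=\ee^{-\kappa_e\delta}\big(u_\gamma(y)+u_\eta(x)\big).
\]
If $y=\bar y_e$, then $g_e=\ee^{k_e(p+c_e-\bar y_e)}\ee^{-k_ex}\big((\kappa_e+\gamma)^{-1}+u_\eta(x)\big)$. The derivative of this function of $x$ changes sign once, from positive to negative. It does so at $\bar x_e$, because
\begin{equation}\label{eq:foc}
(\kappa_e+\gamma)^{-1}+u_\eta(\bar x_e)=\ee^{-\eta\bar x_e}/k_e .
\end{equation}
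So the maximum over $\delta$ is attained only at $\delta=\bar y_e-\mathsf z_e(p)$. Its value $g_e^\star(p)$ is positive, and $A^eg^\star_e(p)=B^e\ee^{k_ep}/k_e$.

For arbitrary $y$, the inequalities $u_\gamma(y)\le\min(y,1/\gamma)$ and $u_\eta(x)\le\min(x,1/\eta)$ give
\[
g_e(\delta_\infty,y,p)\le\ee^{-\kappa_e\delta_\infty}/\rho,\qquad
g_e(-\delta_\infty,y,p)\le\ee^{\kappa_e\delta_\infty}\big(p+c_e-(1-\omega)\delta_\infty\big).
\]
We take $\delta_\infty$ so large that, for all $|p|\le2\|\theta\|_\infty$, both bounds are smaller than $g^\star_e(p)$ and $|\bar y_e-\mathsf z_e(p)|<\delta_\infty$. This is possible since $\theta$ does not depend on $\delta_\infty$.

\medskip\noindent\textbf{Step 2: A local submartingale.} Let $(\xi,\delta)$ be admissible, and let $Y\ge Y_0$, $M$, $\beta$ and $y^e$ be given by Lemma \ref{lem:rep}. Set $U_t=\Sigma_t^\top Q_{t-}+\zeta_t(Q_{t-})$ and
\[
\Pi_t=\sum_e\int_0^t\big(c_e+(1-\omega)\delta^e\big)\dd N^e+\int_0^tQ\cdot\dd C+\theta_t(Q_t)-\theta_0(0),\qquad
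\Phi_t=\ee^{-\eta\Pi_t}M_t^{-\eta/\gamma}.
\]
Since $\theta_T=0$, we have
\begin{equation}\label{eq:CEPhi}
\CE(\xi,\delta)=\theta_0(0)-Y-\eta^{-1}\log\E^\delta[\Phi_T].
\end{equation}
By \eqref{eq:bsde}, with $F$ and $D_e\theta$ evaluated at $Q_{t-}$,
\begin{equation}\label{eq:Pi}
\dd\Pi=U\cdot\dd W+\big(\tfrac\rho2|U|^2-F\big)\dd t+\sum_e\big(c_e+(1-\omega)\delta^e+D_e\theta\big)\dd N^e .
\end{equation}
Let $x^e=D_e\theta+c_e+(1-\omega)\delta^e-y^e$. It\^o's formula and \eqref{eq:rep} yield
\begin{align*}
\frac{\dd\Phi}{\eta\Phi_-}={}&-(U-\beta)\cdot\dd W-\sum_eu_\eta(x^e)\,\dd N^e\\
&+\Big(\frac\eta2|U-\beta|^2+\frac\gamma2|\beta|^2-\frac\rho2|U|^2+F-\sum_e\lambda^e(\delta)u_\gamma(y^e)\Big)\dd t .
\end{align*}
Choose stopping times $\tau_m$, increasing and eventually equal to $T$, up to which $\Phi_-$, $\int|U-\beta|^2\dd t$ and the variation of the last line are bounded. The integrands $-u_\eta(x^e)$ are bounded from below, so we may replace $\dd N^e$ by $\lambda^e(\delta)\dd t$ under the expectation. We obtain
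\begin{equation}\label{eq:gap}
\E^\delta[\Phi_{\tau_m}]=1+\eta\,\E^\delta\int_0^{\tau_m}\Phi\,G\,\dd t,
\end{equation}
where
\[
G=\frac{\gamma+\eta}2\Big|\beta-\frac\eta{\gamma+\eta}U\Big|^2+\sum_eA^e\big(g^\star_e(D_e\theta)-g_e(\delta^e,y^e,D_e\theta)\big).
\]
By Lemma \ref{lem:rep}, either $y^e=\bar y_e$ or $|\delta^e|=\delta_\infty$. Step 1 then shows that $G\ge0$. It also shows that $G=0$ if and only if $\beta=\beta^{Z^\star}$ and $(\delta^e,y^e)=(\bar y_e-Z^{\star e},\bar y_e)$ for all $e$ with $A^e>0$.

\medskip\noindent\textbf{Step 3: Uniform integrability.} We may assume that $\E^\delta[\Phi_T]<\infty$, since otherwise $\CE(\xi,\delta)=-\infty$. As $\theta$, $\delta$ and the intensities are bounded, there is a constant $K$ such that $\E^\delta_\tau[\Pi_T]\le\Pi_\tau+K$ for all stopping times $\tau$. Since $\rho/\eta+\rho/\gamma=1$, the inequalities of Jensen and H\"older give
\[
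\ee^{-\rho K}\Phi_\tau^{\rho/\eta}M_\tau^{\rho/\gamma}=\ee^{-\rho(\Pi_\tau+K)}\le\E^\delta_\tau\big[\ee^{-\rho\Pi_T}\big]
=\E^\delta_\tau\big[\Phi_T^{\rho/\eta}M_T^{\rho/\gamma}\big]\le\E^\delta_\tau[\Phi_T]^{\rho/\eta}M_\tau^{\rho/\gamma}.
\]
Thus $\Phi_\tau\le\ee^{\eta K}\E^\delta_\tau[\Phi_T]$. The family $(\Phi_{\tau_m})$ is therefore uniformly integrable, and \eqref{eq:gap} holds with $T$ in place of $\tau_m$. By \eqref{eq:CEPhi}, $\CE(\xi,\delta)\le\theta_0(0)-Y_0$. Equality forces $Y=Y_0$ and $G=0$ almost everywhere, and then $\xi=\xi^{Z^\star}$ by \eqref{eq:rep}.

\medskip\noindent\textbf{Step 4: The bound is attained.} We have $\gamma\beta^{Z^\star}=\rho U$, so that
\[
\Ec\Big(-\gamma\int\beta^{Z^\star}\cdot\dd W\Big)_t=\exp\Big(-\rho\int_0^t\big(U\cdot\dd W+\tfrac\rho2|U|^2\dd s\big)\Big).
\]
By \eqref{eq:Pi}, the last integral differs from $\int_0^tQ\cdot\dd C$ by at most a constant times $1+\sum_eN^e_T$. So the supremum of this local martingale is integrable under every $\P^\delta$. Lemma \ref{lem:impl} applies, and $(\xi^{Z^\star},\delta^{Z^\star})$ is admissible with $Y=Y_0$. The proof of that lemma shows that \eqref{eq:rep} holds with $\beta=\beta^{Z^\star}$ and $y^e=\bar y_e$, hence $G=0$. Fatou's lemma in \eqref{eq:gap} shows that the expectation of $\Phi_T$ is at most one, and we conclude by \eqref{eq:CEPhi}.\qed

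\subsection{Proof of Theorem \ref{th:riccati}}\label{app:riccati}

\subsubsection{Notation and preliminary estimates}

The letter $K$ denotes constants which depend only on $n,d,T,k,b,\varsigma$ and may change from line to line. We take $\varepsilon_0$ small with respect to them. Set
\[
\Gamma=\mu L^2,\quad\Theta=\eta\Gamma^2,\quad\bar\eta=\frac\eta k,\quad\bar\rho=\frac\rho k,\quad
h=\sqrt{k\rho}\,\Sigma^\top Q=\mu\bar\Sigma^\top X,\quad z_j=s_j(PX)_j .
\]
Since $s_j^2\mu^2=k\rho/b_j$ and $\rho\le\eta$, the conditions \eqref{eq:regime} imply
\begin{equation}\label{eq:small}
s_j\le s_j\mu\le K\sqrt\eta,\qquad \Lambda^{-1}\le\mu^2\Lambda^{-1}\le K\eta,\qquad |z_j|\le K\sqrt\eta\,L\le K\sqrt{\varepsilon_0}.
\end{equation}
In particular $|z_j|\le1/8$ and $s_j\le L/2$. So $\phi$ is well defined and bounded, and the position limits block no trade up to time $\tau$. Since $\beta^Z$ is bounded, the Riccati contract is admissible by Lemma \ref{lem:impl}.

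We say that a nonnegative process $g$ has \emph{size} $\Gamma$ if $\E_\upsilon\int_\upsilon^Tg\,\dd t\le K\Gamma$ for all stopping times $\upsilon$. Iterated conditioning then gives the classical energy inequality
\begin{equation}\label{eq:energy}
\E_\upsilon\Big[\Big(\int_\upsilon^Tg\,\dd t\Big)^m\Big]\le m!\,(K\Gamma)^m,\qquad m\ge1 .
\end{equation}

Let $\psi(x)=x\log x-x+1$, with $\psi(0)=1$, and put
\[
\bar\nu^{\pm j}=B_j(1\mp z_j),\qquad \bar\ell=\sum_{j,\pm}B_j\psi(1\mp z_j).
\]
We have $z^2\le\psi(1+z)+\psi(1-z)\le z^2+z^4$ for $|z|\le1$, and $2B_js_j^2=1$. Hence
\begin{equation}\label{eq:lbar}
\tfrac12|PX|^2\le\bar\ell\le\tfrac12(1+K\eta L^2)|PX|^2 .
\end{equation}
The process $V=\frac12X^\top PX$ lies in $[0,K\Gamma]$ and vanishes at times $0$ and $T$. If the $N^e$ have bounded intensities $\nu^e$, then by \eqref{eq:ric} its drift is
\begin{align}
&\tfrac12|PX|^2-\tfrac12|h|^2+\sum_{j,\pm}\nu^{\pm j}\big(\pm z_j+\tfrac12s_j^2P_{jj}\big)\label{eq:V1}\\
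&\qquad=\tfrac12\Tr P-\tfrac12|PX|^2-\tfrac12|h|^2+\sum_{j,\pm}(\nu^{\pm j}-\bar\nu^{\pm j})\big(\pm z_j+\tfrac12s_j^2P_{jj}\big),\label{eq:V2}
\end{align}
and its martingale part is square integrable.

\begin{lemma}\label{lem:stopped}
Suppose that the $N^e$ have intensities $\bar\nu^e$ on $[0,\tau]$. Then $(|h|^2+|PX|^2)\mathbf 1_{[0,\tau]}$ has size $\Gamma$, we have $\frac12\E\int_0^\tau(|h|^2+|PX|^2)\dd t\le J$, and the event $\{\tau<T\}$ has probability at most $K/\Lambda$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:V2}, whose last sum vanishes. Before $\tau$, the drift of $|X|^2$ is $n-2X^\top PX\le n$. Its martingale part has jumps bounded by $K$ and predictable bracket at most $KL^2$. On $\{\tau<T\}$ this martingale reaches $L^2/4-nT$.

Bernstein's inequality \cite{vdG} states that a martingale started at $0$, with jumps bounded by $c$ and predictable bracket bounded by $v$, reaches $x>0$ with probability at most $\exp(-x^2/(2cx+2v))$. So $\{\tau<T\}$ has probability at most $K\ee^{-L^2/K}$, and we conclude since $L\ge\log\Lambda$.
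\end{proof}

\begin{lemma}\label{lem:barrier}
On $\Dc$ we have $0\le\bar v\le K\Gamma$ and
\begin{equation}\label{eq:barrier}
\frac{k\rho}2|\Sigma_t^\top q|^2+\Lambda-\sum_eB^e(q)\,\ee^{-D_e\bar v(q)}\le K\mu .
\end{equation}
Consequently $v_t(q):=\Lambda(T-t)-k\theta_t(q)$ satisfies $0\le v\le K\Gamma$.
\end{lemma}

\begin{proof}
On $\Dc$ we have $s_j|q_j|<L$ and $\cos(\pi q_j/2\bar q_j)\ge1/\bar q_j$. As $\log\bar q_j\le KL$, the bound on $\bar v$ follows.

Fix $j$. Let $\alpha_\pm$ and $\alpha'_\pm$ be the factors by which $\cos(\pi q_j/2\bar q_j)$ and $\exp(-\varsigma\mu s_j^2q_j^2)$ are multiplied when $q_j$ becomes $q_j\pm1$. The cosine vanishes at $\pm\bar q_j$, so that $B^{\pm j}(q)\ee^{-D_{\pm j}\bar v(q)}=B_j\alpha_\pm\alpha'_\pm$, even for a blocked trade. Both functions decrease with $|q_j|$. Thus $(\alpha_\pm-1)(\alpha'_\pm-1)\ge0$, that is $\alpha_\pm\alpha'_\pm\ge\alpha_\pm+\alpha'_\pm-1$. Using $\ee^{-\varsigma\mu s_j^2}\ge1/2$, which follows from \eqref{eq:small}, we also have
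\begin{align*}
\alpha_++\alpha_-&=2\cos(\pi/2\bar q_j)\ge2-3s_j^2,\\
\alpha'_++\alpha'_-&=2\ee^{-\varsigma\mu s_j^2}\cosh(2\varsigma\mu s_j^2q_j)\ge2-2\varsigma\mu s_j^2+2\varsigma^2\mu^2s_j^4q_j^2 .
\end{align*}
Hence $B_j(2-\alpha_+\alpha'_+-\alpha_-\alpha'_-)\le\frac32+\varsigma\mu-\varsigma^2\mu^2s_j^2q_j^2$. We sum over $j$ and use $k\rho|\Sigma^\top q|^2\le\varsigma^2\mu^2\sum_js_j^2q_j^2$ to get \eqref{eq:barrier}.

Finally, Lemma \ref{lem:bsde} gives $(\Lambda-K\mu)(T-t)-\bar v(q)\le k\theta_t(q)\le\Lambda(T-t)$.
\end{proof}

\subsubsection{Lower bound for the Riccati contract}

\noindent\textbf{Step 1: An exact formula.} Let $\nu^e=B^e(Q_-)\ee^{\phi^e}$. The definitions of $\mathsf z_e$ and $B^e$ give $\lambda^e(\delta^P)=\ee^{\eta\bar x}\nu^e$. They also show that the terminal wealth of the exchange, increased by $Y_0$, is
\[
\sum_e\int_0^T\Big(\bar x-\frac{\phi^e}k\Big)\dd N^e+\frac\rho\eta\int_0^TQ\cdot\dd C+\int_0^T\Big(\sum_e\frac{\lambda^e(\delta^P)}{\kappa+\gamma}-\frac{\rho^2}{2\gamma}|\Sigma^\top Q|^2\Big)\dd t .
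\]
In this part $\E$ refers to $\P^{\delta}$ with $\delta^e=\delta^{P,e}+\eta\bar x/\kappa$, under which the intensities are $\nu^e$. We change to this measure, and use \eqref{eq:foc} and $\rho(1+\eta/\gamma)=\eta$. With $I=\int h\cdot\dd W$, the result is
\begin{equation}\label{eq:exactCE}
k\big(\CE(\xi^P,\delta^P)+Y_0\big)=\Lambda T-\frac1{\bar\eta}\log\E\big[\Ec(-\sqrt{\bar\rho}\,I)_T\,\ee^{\bar\eta\Xi_T}\big],
\end{equation}
where
\[
\Xi_t=\int_0^t\Big(\frac12|h|^2+\Lambda-\sum_e\nu^e\Big)\dd s+\sum_e\int_0^t\phi^e\,\dd N^e .
\]

\medskip\noindent\textbf{Step 2: Moments.} After $\tau$ the jumps of $\Xi$ add up to $\bar v(Q_\tau)-\bar v(Q_T)$. So Lemma \ref{lem:barrier} gives $\Xi_T\le\Xi':=\Xi_\tau+K\Gamma\mathbf 1_{\{\tau<T\}}$. Moreover
\[
\Xi_\tau=\int_0^\tau\big(\tfrac12|h|^2+\bar\ell\big)\dd t+\mathcal M,\qquad\mathcal M=\sum_e\int_0^\tau\phi^e(\dd N^e-\bar\nu^e\dd t).
\]
By Lemma \ref{lem:stopped}, \eqref{eq:small}, \eqref{eq:lbar} and $J\le K\mu$,
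\begin{equation}\label{eq:meanXi}
\E[\Xi']\le(1+K\eta L^2)J+K\Gamma/\Lambda\le J+K\Theta .
\end{equation}
Let $\Cc=\int_0^\tau(|h|^2+|PX|^2)\dd t$. By \eqref{eq:energy}, $\E[\ee^{\Cc/(K\Gamma)}]\le2$. Before $\tau$ we have $|\phi^e|\le1$ and $\sum_e\bar\nu^e|\phi^e|^2\le K|PX|^2$. For $|\alpha|\le1$, apply the Cauchy--Schwarz inequality with the exponential supermartingales of parameter $2\alpha$. This shows that $\E[\ee^{\alpha\mathcal M}]$ and $\E[\ee^{\alpha I_\tau}]$ are at most $\E[\ee^{K\alpha^2\Cc}]^{1/2}$. Therefore
\begin{equation}\label{eq:expmom}
\E\big[\ee^{|\Xi'|/(K\Gamma)}\big]+\E\big[\ee^{|I_\tau|/(K\sqrt\Gamma)}\big]\le K .
\end{equation}

\medskip\noindent\textbf{Step 3: Symmetry.} The variable $\Xi'$ is $\mathcal F_\tau$-measurable. Exchanging $N^e$ and $N^{-e}$ for all $e$ preserves the probability on $\mathcal F_\tau$, leaves $\Xi'$ and $\langle I\rangle_\tau$ unchanged, and reverses the sign of $I_\tau$. So the expectation in \eqref{eq:exactCE} is at most $\E[\mathcal S\ee^{\bar\eta\Xi'}]$, where
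\[
\mathcal S=\cosh(\sqrt{\bar\rho}\,I_\tau)\,\ee^{-\bar\rho\langle I\rangle_\tau/2},\qquad\E[\mathcal S]=1,\qquad
|\mathcal S-1|\le\bar\rho\big(I_\tau^2\,\ee^{\sqrt{\bar\rho}|I_\tau|}+\Cc\big).
\]
Since $\bar\rho\Gamma\le\bar\eta\Gamma\le\varepsilon_0/k$, the bound \eqref{eq:expmom} shows that $\mathcal S-1$ and $\ee^{\bar\eta\Xi'}-1$ have $L^2$ norms at most $K\bar\eta\Gamma$. It also shows that $\E[\ee^{\bar\eta\Xi'}-1-\bar\eta\Xi']\le K\bar\eta^2\Gamma^2$. Thus
\[
\E[\mathcal S\ee^{\bar\eta\Xi'}]=\E[\ee^{\bar\eta\Xi'}]+\E\big[(\mathcal S-1)(\ee^{\bar\eta\Xi'}-1)\big]\le1+\bar\eta\,\E[\Xi']+K\bar\eta^2\Gamma^2 .
\]
With \eqref{eq:exactCE} and \eqref{eq:meanXi}, this proves the first inequality of the theorem. The second one holds by admissibility.

\subsubsection{Upper bound for the value of the exchange}

By Theorem \ref{th:main}, it remains to prove that $v_0(0)\ge J-K\Theta$.

We work on a space carrying $W$ and independent Poisson measures $\mathfrak n^e(\dd t,\dd x)$ on $[0,T]\times\R_+$ with unit intensity. We build two inventories, jump after jump. The first one, $Q$, makes a jump $e$ at each atom of $\mathfrak n^e$ lying below
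\[
\nu^e_t=B^e(Q_{t-})\,\ee^{-D_ev_t(Q_{t-})}.
\]
The symbols $X,h,z,\bar\nu,\bar\ell,V$ and $I$ now refer to $Q$. The second one has normalized version $\hat X$. It is built from the same atoms, with the rates
\[
\hat\nu^{\pm j}_t=B_j\big(1\mp s_j(P_t\hat X_{t-})_j\big)\mathbf 1_{\{t\le\hat\tau\}},\qquad\hat\tau=\inf\{t:|\hat X_t|\ge L/2\}\wedge T .
\]
We write $\hat h=\mu\bar\Sigma^\top\hat X$ and $\check X=X-\hat X$.

Define the entropy rates
\[
\ell=\sum_{j,\pm}B_j\,\psi(\nu^{\pm j}/B_j),\qquad H=\sum_e\bar\nu^e\psi(\nu^e/\bar\nu^e),
\]
and let $\mathcal H=\E\int_0^TH\,\dd t$. Expanding $\psi$ gives
\begin{equation}\label{eq:three}
\ell=\bar\ell+H+\sum_{j,\pm}(\nu^{\pm j}-\bar\nu^{\pm j})\log(1\mp z_j).
\end{equation}
Since $\psi(x)\ge(\sqrt x-1)^2$, we have $|x-1|\le2\sqrt{\psi(x)}+\psi(x)$. Also $(\bar\nu^{+j}+\bar\nu^{-j})s_j^2=1$. Hence, by the Cauchy--Schwarz inequality, for every $g\in\R^n$ with $\max_js_j|g_j|\le1/4$,
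\begin{equation}\label{eq:star}
\sum_{j,\pm}|\nu^{\pm j}-\bar\nu^{\pm j}|\,s_j|g_j|\le2|g|\sqrt H+\tfrac14H\le4|g|^2+\tfrac12H .
\end{equation}
The same holds with $(B_j,\ell)$ in place of $(\bar\nu^{\pm j},H)$. Each vector $g$ used below satisfies the required condition by \eqref{eq:small}.

\medskip\noindent\textbf{Step 1: A priori bounds.} Let $\zeta^v_t=-k\zeta_t(Q_{t-})$ and $\tilde h=h-\sqrt{\bar\rho}\,\zeta^v$. By \eqref{eq:bsde},
\begin{equation}\label{eq:dv}
\dd v_t(Q_t)=-\big(\ell+\tfrac12|\tilde h|^2\big)\dd t+\zeta^v\cdot\dd W+\sum_eD_ev\,(\dd N^e-\nu^e\dd t).
\end{equation}
As $0\le v\le K\Gamma$, localization shows that $\ell$ and $|\tilde h|^2$ have size $\Gamma$. Let $\tilde\Cc=\int_0^T(\ell+\frac12|\tilde h|^2)\dd t$. By \eqref{eq:energy}, the local martingale in \eqref{eq:dv} is a square integrable martingale, with terminal value $\tilde\Cc-v_0(0)$. Bounding its conditional variance by \eqref{eq:energy}, we get
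\begin{equation}\label{eq:zeta}
\E_\upsilon\int_\upsilon^T|\zeta^v|^2\dd t\le K\Gamma^2
\end{equation}
for all stopping times $\upsilon$. Since $\bar\rho\Gamma\le K$, it follows that $|h|^2$ has size $\Gamma$.

Apply the first inequality of \eqref{eq:star} with $(B_j,\ell)$ and $g=PX$. As $P_{jj}\ge0$, it shows that the drift \eqref{eq:V1} of $V$ is at least $\frac14|PX|^2-\frac12|h|^2-5\ell$. So $|PX|^2$ has size $\Gamma$. Next, \eqref{eq:three} and \eqref{eq:star} with $g=2PX$ give $H\le2\ell+32|PX|^2$. So $H$ has size $\Gamma$ too.

\medskip\noindent\textbf{Step 2: The price of leaving the Riccati rates.} We add \eqref{eq:V2} and \eqref{eq:three}, and use \eqref{eq:lbar} and $|\log(1\mp z_j)\pm z_j|\le z_j^2$. The sum of $\ell+\frac12|h|^2$ and the drift of $V$ is then at least
\[
\tfrac12\Tr P+H-\sum_{j,\pm}|\nu^{\pm j}-\bar\nu^{\pm j}|\,(z_j^2+s_j^2P_{jj}).
\]
Apply \eqref{eq:star} with $g_j=s_j((PX)_j^2+P_{jj})$, for which $|g|^2\le K\eta(L^2|PX|^2+1)$. After integration, we get
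\[
\E\int_0^T\big(\ell+\tfrac12|h|^2\big)\dd t\ge J+\tfrac12\mathcal H-K\Theta .
\]
Now $v_0(0)=\E[\tilde\Cc]$ and $\frac12|\tilde h|^2\ge\frac12|h|^2-\sqrt{\bar\rho}\,h\cdot\zeta^v$. By \eqref{eq:dv} and It\^o's isometry, $\E\int_0^Th\cdot\zeta^v\dd t=\E[I_T\tilde\Cc]$. Therefore
\begin{equation}\label{eq:low}
v_0(0)\ge J+\tfrac12\mathcal H-K\Theta-\sqrt{\bar\rho}\;\E[I_T\tilde\Cc].
\end{equation}

\medskip\noindent\textbf{Step 3: The two inventories are close.} The process $\frac12\check X^\top P\check X$ vanishes at times $0$ and $T$. The common jumps of $X$ and $\hat X$ cancel, so its drift is
\[
\tfrac12|P\check X|^2-\tfrac12|h-\hat h|^2+\sum_{j,\pm}\Big(\pm(\nu^{\pm j}-\hat\nu^{\pm j})s_j(P\check X)_j+\tfrac12|\nu^{\pm j}-\hat\nu^{\pm j}|\,s_j^2P_{jj}\Big).
\]
In the sum, write $\nu-\hat\nu=(\nu-\bar\nu)+(\bar\nu-\hat\nu)$. By \eqref{eq:star} with $g_j=|(P\check X)_j|+s_jP_{jj}$, the first part contributes at most $2(|P\check X|+K\sqrt\eta)\sqrt H+H/4$.

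Before $\hat\tau$ we have $\bar\nu^{\pm j}-\hat\nu^{\pm j}=\mp B_js_j(P\check X)_j$, so the second part contributes at most $-|P\check X|^2+K\sqrt\eta\,|P\check X|$. After $\hat\tau$ it contributes $-PX\cdot P\check X+\frac12\Tr P$, which is at most $-|P\check X|^2+K\mu^2L^2$. Altogether, the drift is at most
\[
-\tfrac14\big(|P\check X|^2+|h-\hat h|^2\big)+K\big(H+\eta+\mu^2L^2\mathbf 1_{\{t>\hat\tau\}}\big).
\]
Lemma \ref{lem:stopped} applies to $\hat X$. With \eqref{eq:small}, it gives
\begin{equation}\label{eq:close}
\E\int_0^T\big(|P\check X|^2+|h-\hat h|^2\big)\dd t\le K(\mathcal H+\Theta).
\end{equation}

\medskip\noindent\textbf{Step 4: Symmetry.} Let $\hat I=\int_0^T\hat h\cdot\dd W$ and $\hat\Cc=\frac12\int_0^T(|\hat h|^2+|P\hat X|^2)\dd t$. Splitting the last integral at $\hat\tau$ and using Lemma \ref{lem:stopped}, we find
\[
\|\hat\Cc\|_2\le K\Gamma+K\mu^2L^2\Lambda^{-1/2}\le K\Gamma .
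\]
The Burkholder--Davis--Gundy inequality then gives $\|\hat I\|_4\le K\sqrt\Gamma$. Exchanging $\mathfrak n^e$ and $\mathfrak n^{-e}$ turns $\hat X$ into $-\hat X$, so $\E[\hat I\hat\Cc]=0$. Hence
\begin{equation}\label{eq:split}
\E[I_T\tilde\Cc]=\E\big[(I_T-\hat I)\tilde\Cc\big]+\E\big[\hat I(\tilde\Cc-\hat\Cc)\big].
\end{equation}
By \eqref{eq:close} and $\|\tilde\Cc\|_2\le K\Gamma$, the first term is at most $K\Gamma\sqrt{\mathcal H+\Theta}$.

For the second term, \eqref{eq:lbar}, \eqref{eq:three} and \eqref{eq:star} give
\[
\big|\ell-\tfrac12|PX|^2\big|\le K\big(H+\sqrt H\,|PX|+\eta L^2|PX|^2\big).
\]
By the Cauchy--Schwarz inequality we deduce that $|\tilde\Cc-\hat\Cc|\le K\sqrt{\mathsf S\,\mathsf R}$, where
\begin{align*}
\mathsf S&=\hat\Cc+\int_0^T\big(|\tilde h|^2+|PX|^2+H\big)\dd t,\\
\mathsf R&=\int_0^T\big(|\tilde h-\hat h|^2+|P\check X|^2+H+\eta^2L^4|PX|^2\big)\dd t .
\end{align*}
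Step 1 gives $\|\mathsf S\|_2\le K\Gamma$. Together with \eqref{eq:zeta} and \eqref{eq:close}, it also gives $\E[\mathsf R]\le K(\mathcal H+\Theta)$. By H\"older's inequality with exponents $4,4,2$, the second term of \eqref{eq:split} is also at most $K\Gamma\sqrt{\mathcal H+\Theta}$.

Finally $\sqrt{\bar\rho}\,\Gamma\le K\sqrt\Theta$, and \eqref{eq:low} becomes
\[
v_0(0)\ge J+\tfrac12\mathcal H-K\Theta-K\sqrt{\Theta(\mathcal H+\Theta)}\ge J-K\Theta .
\]
This ends the proof of Theorem \ref{th:riccati}.\qed

\subsection{Proof of Theorem \ref{th:cascade}}\label{app:cascade}

Here $|\cdot|$ is the Frobenius norm, and the positive constants $c$ and $K$ do not depend on $\mu\ge1$. Both parts rest on a stability estimate which requires no positive lower bound on the matrices.

\begin{lemma}\label{lem:stab}
Let $\tilde P$ be a symmetric It\^o process whose drift and martingale part are square integrable. Write its drift as $\tilde P^2-\mu^2\bar\Sigma\bar\Sigma^\top+\mathcal R$, and suppose that $\tilde P\ge-\chi\,\mathrm{Id}$ for a process $\chi\ge0$. Let $g_t=(1+|P_t-\tilde P_t|^2)^{1/2}$. Then $m(t)=\E[g_t]$ is absolutely continuous, and for almost every $t$,
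\[
m'(t)\ge c\,\E[g_t^2]-K\big(1+\E|\mathcal R_t|+\E[\chi_t^2]\big),
\]
with $c$ and $K$ depending only on $n$.
\end{lemma}

\begin{proof}
The difference $E=P-\tilde P$ has drift $P^2-\tilde P^2-\mathcal R$. Let $x$ be a unit eigenvector of $E$ with eigenvalue $\lambda$. Then
\[
x^\top(P+\tilde P)x=2x^\top Px-\lambda=2x^\top\tilde Px+\lambda,
\]
and so this number is at least $|\lambda|-2\chi$. Summing over an orthonormal eigenbasis, we get
\[
\Tr\big(E(P^2-\tilde P^2)\big)=\Tr\big(E^2(P+\tilde P)\big)\ge n^{-1/2}|E|^3-2\chi|E|^2 .
\]
The function $E\mapsto(1+|E|^2)^{1/2}$ is convex, with bounded first and second derivatives. By It\^o's formula, the drift of $g$ is at least
\[
g^{-1}\big(n^{-1/2}|E|^3-2\chi|E|^2\big)-|\mathcal R|\ge cg^2-K(1+\chi^2+|\mathcal R|).
\]
It remains to take expectations.
\end{proof}

\subsubsection{Proof of (i)}

Let $\Psi=(\bar\Sigma\bar\Sigma^\top)^{1/2}$ and, for $r\ge1$,
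\[
\Psi^r_t=\min\big(1,r(T-t)\big)\;r\int_{(t-1/r)^+}^t\Psi_s\,\dd s .
\]
These matrices are nonnegative, adapted, uniformly bounded and $Kr$-Lipschitz in time. They converge to $\Psi$ almost everywhere as $r\to\infty$.

Apply Lemma \ref{lem:stab} to $\tilde P=\mu\Psi^r$, with $\chi=0$ and $|\mathcal R|\le\mu^2|\Psi^2-(\Psi^r)^2|+Kr\mu$. Since $m(T)=1\le m(0)$, integration gives
\[
\limsup_{\mu\to\infty}\ \E\int_0^T|P/\mu-\Psi^r|^2\dd t\le K\,\E\int_0^T|\Psi^2-(\Psi^r)^2|\,\dd t .
\]
Letting $r\to\infty$, we see that $P/\mu\to\Psi$ in $L^2(\dd t\otimes\dd\P)$, which implies (i).\qed

\subsubsection{Proof of (ii)}

We consider smooth functions of $(t,w)\in[0,T]\times\R$ which may depend on $\mu$. Polynomial bounds are in $|w|$, and are uniform in $t$ and $\mu$. We call a function \emph{moderate} if it and each of its derivatives are polynomially bounded. We call a positive function $g$ \emph{tame} if each of its derivatives, divided by $g$, is polynomially bounded.

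Moderate functions form an algebra. Tame functions are stable under sums, products, real powers and multiplication by positive constants, even ones depending on $\mu$. A polynomially bounded tame function is moderate. If $g$ is tame, each of its derivatives divided by $g$ is moderate.

\medskip\noindent\textbf{Step 1: The Wronskians are positive and tame.} Let $\varphi_t$ be the centered Gaussian density with variance $\mathcal T-t$, and let $\alpha_i=(\mathcal K_i-S_0)/\sigma$. Then
\[
\Delta_i(t,w)=\sigma\sqrt{b_i}\int_{\alpha_i}^\infty\varphi_t(y-w)\,\dd y .
\]
For $\mathsf i=(i_1<\dots<i_j)$, let $\mathcal W_{\mathsf i}=\det(\partial_w^{m-1}\Delta_{i_l})_{1\le l,m\le j}$. We compute it by a classical argument of total positivity \cite{Kar}. Factor out the constants $\sigma\sqrt{b_i}$, and subtract from each row the next one. Note that $\partial_w^m\varphi_t(y-w)/\varphi_t(y-w)$ is a polynomial of degree $m$ in $y$, with leading coefficient $(\mathcal T-t)^{-m}$. By multilinearity and Vandermonde's formula, $\mathcal W_{\mathsf i}$ is a smooth positive function of $t$ times
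\[
\int_{\{\alpha_{i_1}<y_1<\alpha_{i_2}<\dots<\alpha_{i_j}<y_j\}}\ \prod_{l<m}(y_m-y_l)\prod_{l}\varphi_t(y_l-w)\,\dd y .
\]
Thus $\mathcal W_{\mathsf i}>0$. For $j=n$, this is the linear independence announced before the theorem.

A derivative in $(t,w)$ multiplies the integrand by a polynomial in $(w,y)$, whose coefficients are bounded since $\mathcal T>T$. Only $y_j$ ranges over an unbounded set. With $\varpi(y)=\prod_{l<j}(y-y_l)$, it is therefore enough to show that, for each $m$, the ratio
\[
\int_{\alpha_{i_j}}^\infty|y|^m\varpi(y)\varphi_t(y-w)\,\dd y\ \Big/\int_{\alpha_{i_j}}^\infty\varpi(y)\varphi_t(y-w)\,\dd y
\]
is polynomially bounded, uniformly in $y_1,\dots,y_{j-1}$.

Let $y_*=\max(w,\alpha_{i_j})+2$. On $[\alpha_{i_j},y_*]$ the factor $|y|^m$ is polynomially bounded. For $x\ge0$ we have $\varphi_t(y_*+x-w)\le\varphi_t(y_*-w)\ee^{-x^2/(2\mathcal T)}$. So the part of the numerator beyond $y_*$ is at most a polynomial in $|w|$ times $\varphi_t(y_*-w)$. The denominator is at least $\varphi_t(y_*-w)$, because $\varpi\ge1$ on $[y_*-1,y_*]$. Hence $\mathcal W_{\mathsf i}$ is tame.

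\medskip\noindent\textbf{Step 2: The moving frame.} By the Cauchy--Binet formula, the Gram determinant of $\Delta,\dots,\partial_w^{j-1}\Delta$ is $(r_1\cdots r_j)^2=\sum_{\mathsf i}\mathcal W_{\mathsf i}^2$. So the $r_j$ are tame.

The coordinates of the unit vector $f_1\wedge\dots\wedge f_j$ are the $\mathcal W_{\mathsf i}/(r_1\cdots r_j)$. They are tame and at most one, hence moderate. The orthogonal projector on the span of $f_1,\dots,f_j$ is a quadratic polynomial in these coordinates. By difference, $f_jf_j^\top$ is moderate. For a first-order derivative $\partial$ we have $\partial f_j=\partial(f_jf_j^\top)f_j$, and induction on the order shows that $f_j$ is moderate.

Let a prime denote $\partial_w$. The Frenet equations read
\[
f_j'=a_jf_{j+1}-a_{j-1}f_{j-1},\qquad a_j=r_{j+1}/r_j\ \text{ for }1\le j<n,\qquad a_0=a_n=0 .
\]
For $1\le j<n$, the function $a_j=f_j'\cdot f_{j+1}$ is both tame and moderate. Hence so are the $p_j$, and $0<J_j<\infty$. The functions $\hat p_j=\mu^{2^{1-j}}p_j$ are tame, and they satisfy
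\begin{equation}\label{eq:rec}
\hat p_1^2\,f_1f_1^\top=\mu^2\Delta\Delta^\top,\qquad\hat p_{j+1}^2=a_j^2\,\hat p_j .
\end{equation}

\medskip\noindent\textbf{Step 3: The residual.} Let $\mathcal L=\partial_t+\frac12\partial_w^2$, $\hat P=\sum_j\hat p_jf_jf_j^\top$ and $\hat{\mathcal R}=\mathcal L\hat P+\mu^2\Delta\Delta^\top-\hat P^2$. For vectors, write $x\odot y=xy^\top+yx^\top$. We have
\[
\mathcal L(\hat p_jf_jf_j^\top)=\hat p_j\,f_j\odot\Big(\frac{\mathcal L\hat p_j}{2\hat p_j}f_j+\frac{\hat p_j'}{\hat p_j}f_j'+\mathcal Lf_j\Big)+\hat p_j\,f_j'f_j'^\top ,
\]
and the vector in parentheses is moderate. By \eqref{eq:rec},
\[
\mu^2\Delta\Delta^\top-\hat P^2=-\sum_j\hat p_j\,a_j^2\,f_{j+1}f_{j+1}^\top .
\]
By the Frenet equations,
\[
f_j'f_j'^\top-a_j^2f_{j+1}f_{j+1}^\top=f_{j-1}\odot\big(\tfrac12a_{j-1}^2f_{j-1}-a_{j-1}a_jf_{j+1}\big),
\]
which is zero for $j=1$. For $j\ge2$, the ratio $\hat p_j/(1+\hat p_{j-1})$ is tame and at most $a_{j-1}$, hence moderate. Collecting terms, we find moderate vectors $g_j$ such that
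\begin{equation}\label{eq:res}
\hat{\mathcal R}=\sum_j(1+\hat p_j)\,f_j\odot g_j .
\end{equation}

\medskip\noindent\textbf{Step 4: The corrector.} Define the symmetric matrix
\[
\Upsilon=\sum_{i,j}\frac{f_i^\top\hat{\mathcal R}f_j}{1+\hat p_i+\hat p_j}\,f_if_j^\top,\qquad\text{so that}\quad\Upsilon+\Upsilon\hat P+\hat P\Upsilon=\hat{\mathcal R}.
\]
By \eqref{eq:res}, $f_i^\top\hat{\mathcal R}f_j=(1+\hat p_i)\,g_i\cdot f_j+(1+\hat p_j)\,g_j\cdot f_i$. The ratios $(1+\hat p_i)/(1+\hat p_i+\hat p_j)$ are tame and at most one. Hence $\Upsilon$ is moderate.

We apply Lemma \ref{lem:stab} to $\tilde P_t=(\hat P+\Upsilon)(t,W_t)$, with $\chi=|\Upsilon|$. The residual is
\[
\mathcal R=\hat{\mathcal R}+\mathcal L\Upsilon-\Upsilon\hat P-\hat P\Upsilon-\Upsilon^2=\Upsilon+\mathcal L\Upsilon-\Upsilon^2,
\]
which is moderate. As the moments of $W_t$ are bounded on $[0,T]$, the lemma and Jensen's inequality give $m'\ge cm^2-K$. Since $m\ge1$, we get $(\log m)'\ge cm-K$. Moreover $m(T)\le K\mu$. Therefore
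\[
c\int_0^Tm(t)\,\dd t\le\log(K\mu)+KT .
\]
Finally $\E|P_t-\hat P(t,W_t)|\le m(t)+K$, which proves the estimate on $P$. Taking traces gives the expansion of $J$.\qed

\end{document}
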